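\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Search}{\mathrm{Search}}

\begin{document}

\title{Accelerated Switching and the Deterministic Complexity of Convex Problems With Smooth Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many first-order oracle calls are needed to minimize a smooth convex function on a simple compact set under smooth convex inequality constraints, with accuracy $\e$ in both the objective and the constraints. Let $K=L\Theta_0^2/\e$, where $L$ is the smoothness constant and $\Theta_0^2$ is the range of the prox-function. Without functional constraints $O(\sqrt K)$ calls suffice. For an arbitrary proximal setup we construct a method which makes $O(\sqrt{K\ln\ln\ln\Lambda})$ calls, where $\Lambda\ge 16$ bounds either the optimal Lagrange multipliers or the range of the objective divided by $\e$. It never makes more than $O(\sqrt{K\ln K})$ calls for $K\ge2$, even if Slater's condition fails. We then show that the triple logarithm is necessary: for deterministic methods in the high-dimensional Euclidean setup, the first bound is sharp up to a constant for all large $K$ and $\Lambda$ with $\Lambda\le e^K$. In particular, on a Euclidean ball of radius $R$, with the gradient of the objective bounded by $LR$, the deterministic dimension-free complexity has the exact order $\sqrt{K\ln\ln\ln K}$. Thus one constraint makes a smooth problem strictly harder for deterministic methods, in contrast to the non-smooth case.
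\end{abstract}

\section{Introduction}
\label{S:Intro}

This paper is about first-order methods for convex problems in which the objective and the inequality constraints are smooth and are given by an oracle. We ask whether such problems are as easy as problems without functional constraints and, if not, what exactly the constraints cost.

For non-smooth Lipschitz problems the constraints cost nothing. The switching scheme of \cite{polyak} and its Mirror Descent version \cite{ny} have the same complexity as the corresponding methods without constraints. An adaptive form of the scheme, which also recovers a dual solution, is given in \cite{source}, our starting point. Neither Lagrange multipliers nor a Slater point enter these bounds. However, the rate stays $O(\e^{-2})$ in \cite{source} even when the objective is smooth.

For smooth problems without functional constraints the optimal order is $\e^{-1/2}$ \cite{ny,nesterov83}. The classical way to add constraints is to search for the optimal value, solving a minimax problem for each trial level; see \cite{lnn}, \cite[Section 2.3]{nesterov04} and, more recently, \cite{aravkin,lns}. With an accelerated inner method, bisection loses the logarithm of the range of the objective divided by $\e$. The methods of \cite{zhanglan,dll} have the order $\e^{-1/2}$ for a fixed problem, with a factor that grows with the optimal multipliers. Level methods for piecewise smooth constraints are studied in \cite{linzhang}. To our knowledge, the mildest loss obtained so far is logarithmic, and no lower bound on the number of oracle calls has separated the constrained smooth problem from the unconstrained one.

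We consider the problem
\begin{equation}
\label{eq:P}
f_*=\min\{f(x):\ x\in X,\ g(x)\le 0\},\qquad g(x)=\max_{i=1,\dots,m}g_i(x),
\end{equation}
where $X$ is a convex compact subset of a finite-dimensional normed space, and $f,g_1,\dots,g_m$ are convex and have $L$-Lipschitz gradients on $X$. The problem is assumed to be feasible. One oracle call returns the values and the gradients of all these functions at a point of $X$. Other computations are not counted. As in \cite{source}, a point $x\in X$ is an \emph{$\e$-solution} if
\[
f(x)-f_*\le\e,\qquad g(x)\le\e .
\]
Let $\Theta_0^2$ bound the range of the prox-function on $X$, and put
\begin{equation}
\label{eq:KL}
K=\frac{L\Theta_0^2}{\e},\qquad
\Lambda=\max_{x\in X}\frac{f_*-f(x)}{\max\{g(x),\e\}} .
\end{equation}
We always have $0\le\Lambda\le(\max_Xf-\min_Xf)/\e$. If an optimal vector of multipliers $\lambda_*$ exists, then also $\Lambda\le\|\lambda_*\|_1$.

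Our first result (Theorem~\ref{Th:Upper}) is a deterministic method which, for any proximal setup and without knowing $\Lambda$, finds an $\e$-solution in
\begin{equation}
\label{eq:Upper}
C\Big(1+\sqrt{K\ln\big(e+\min\{K,\ \ln\ln(e+\Lambda)\}\big)}\Big)
\end{equation}
calls, where $C$ is an absolute constant. So the logarithmic loss is replaced by the square root of a triple logarithm. Moreover, for $K\ge2$, $O(\sqrt{K\ln K})$ calls are enough whatever the multipliers and the range of $f$ are.

Our second result (Theorem~\ref{Th:Lower}) is that, for large $K$ and $\bar\Lambda$, every deterministic method needs at least $c\sqrt{K\ln\ln\min\{K,\ln\bar\Lambda\}}$ calls on some high-dimensional Euclidean problem with $\Lambda\le\bar\Lambda$. The problem has a linear objective and one smooth constraint, which satisfies Slater's condition. This matches \eqref{eq:Upper} when $\bar\Lambda\le e^K$. Hence no deterministic analogue of the switching scheme has complexity $O(\sqrt K)$. For the standard class of problems on a Euclidean ball we obtain the exact order $\sqrt{K\ln\ln\ln K}$ (Corollary~\ref{Cor:Ball}).

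Several ingredients are known. Our basic step is a variant of the accelerated prox-level step of \cite{lan}. Bisection on a logarithmic scale is standard, see \cite{bentleyyao} and, in optimization, \cite{carmonhinder}. Our search resembles binary search with lies \cite{rivest}, except that evidence collected at different places does not add up. Hard functions in the form of a smoothed maximum of affine functions go back to \cite{ny,guzman}. The new parts are the recursive search in Algorithm~\ref{Alg:Search} and the resisting strategy in Algorithm~\ref{Alg:Res}.

The paper has three parts. Section~\ref{S:Step} introduces the basic step and describes its progress. Section~\ref{S:Upper} contains the method, its complexity and the recovery of a dual solution. Section~\ref{S:Lower} contains the lower bounds. Some remarks and open questions are collected in Section~\ref{S:Disc}.

\textbf{Notation:} $|\cdot|$ applied to a vector is the Euclidean norm. The minimum over the empty set is $+\infty$. Constants hidden in $O(\cdot)$ are absolute.

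\section{Accelerated Switching Basics}
\label{S:Step}

Let $d$ be a \emph{prox-function}, i.e., a continuous function which is $1$-strongly convex on $X$ with respect to the norm $\|\cdot\|$. We assume that $0=d(x^c)\le d(x)\le\Theta_0^2$ on $X$. If $v$ minimizes $d$ over a closed convex set $Q\subset X$, then
\begin{equation}
\label{eq:growth}
d(z)\ge d(v)+\tfrac12\|z-v\|^2,\qquad z\in Q .
\end{equation}

Let $f_y$ and $g_{i,y}$ be the linearizations of $f$ and $g_i$ at $y$, and $g_y=\max_i g_{i,y}$. For a \emph{level} $t\in\R$, put $h_t=\max\{f-t,g\}$ and $h_{t,y}=\max\{f_y-t,g_y\}$. The function $h_t(x)$ is jointly convex in $(x,t)$ and non-increasing in $t$, and
\begin{equation}
\label{eq:model}
h_{t,y}(x)\le h_t(x)\le h_{t,y}(x)+\tfrac L2\|x-y\|^2,\qquad x,y\in X .
\end{equation}
We write $\hat f,\hat g_i,\hat g,\hat h_t$ for the maxima of $f_y,g_{i,y},g_y,h_{t,y}$ over all points $y$ queried so far. The number $\hat f_*=\min\{\hat f(x):x\in X,\ \hat g(x)\le0\}$ does not decrease with time and never exceeds $f_*$.

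We call $(x,t)$ a \emph{$\delta$-pair} if $x\in X$, $t\le\hat f_*$ and $h_t(x)\le\delta$. The first entry of an $\e$-pair is an $\e$-solution. The method works in stages, and each stage turns a $\delta$-pair into a $\frac34\delta$-pair. Until Subsection~\ref{S:Main} we fix a $\delta$-pair $(\bar x,\bar t)$ with $0<\delta\le L\Theta_0^2$, and put
\begin{equation}
\label{eq:N}
N=200\sqrt{L\Theta_0^2/\delta}\ \ge 200 .
\end{equation}

During a stage we store records of two kinds.
\begin{itemize}
\item A \emph{primal record} $(x,t,u)$ has $x\in X$ and $h_t(x)\le\delta\big(1-\frac{u}{2N}\big)$.
\item A \emph{dual record} $(Q,t,w)$ has a closed convex set $Q\subset X$ which contains $\{z\in X:\hat h_t(z)<\delta/4\}$ and on which $d\ge w\Theta_0^2/N$. If $Q$ is empty, we set $w=\infty$.
\end{itemize}
Records stay valid after new oracle calls. Initially there are two of them, $(\bar x,\bar t,0)$ and $(X,+\infty,0)$.

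For $t\ge\bar t$, let $U(t)$ be the largest $u$ in a primal record of level at most $t$, and let $W(t)$ be the largest $w$ in a dual record of level at least $t$. A value greater than $N$ is replaced by $\infty$. Thus $U$ is non-decreasing in $t$, $W$ is non-increasing in $t$, and neither decreases with time. If $U(t)=\infty$, we know a point $x$ with $h_t(x)\le\delta/2$. If $W(t)=\infty$, the corresponding set $Q$ is empty. In that case $\hat h_t\ge\delta/4$ on $X$, and therefore $t<\hat f_*$.

\begin{lemma}
\label{Lm:Finish}
Let $\bar t\le l\le r$, $W(l)=U(r)=\infty$ and $r-\bar t\le2(l-\bar t)$. Let $x$ be a stored point with $h_r(x)\le\delta/2$. Then $\big(\frac{\bar x+x}2,\frac{\bar t+r}2\big)$ is a $\frac34\delta$-pair.
\end{lemma}
\begin{proof}
We have $(\bar t+r)/2\le l<\hat f_*$. By joint convexity, the value of $h$ at the new pair is at most $(\delta+\delta/2)/2$.
\end{proof}

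We now define the operation $\Step(l,r,a)$ for $\bar t\le l\le r<\infty$ and $a\ge4/N$. It returns a number $b\in[-\infty,+\infty]$. If $U(l)=\infty$, it returns $b=-\infty$; otherwise, if $W(r)=\infty$, it returns $b=+\infty$. In the remaining case, let $x$ and $Q$ come from the records which define $u=U(l)$ and $w=W(r)$. Put
\[
v=\arg\min_{z\in Q}d(z),\qquad \tau=\frac4{aN},\qquad y=(1-\tau)x+\tau v,
\]
call the oracle at $y$, and compute
\begin{equation}
\label{eq:b}
b=\min\Big\{f_y(z)-\frac\delta4:\ z\in Q,\ \ g_y(z)\le\frac\delta4,\ \ d(z)\le d(v)+\frac{a\Theta_0^2}N\Big\}.
\end{equation}
If $b$ is finite and is attained at $z_+$, store
\[
(x_+,\ \max\{l,b\},\ u+1/a),\qquad x_+=(1-\tau)x+\tau z_+ .
\]
Whether or not $b$ is finite, store
\[
(Q_+,\ \min\{r,b\},\ w+a),\qquad
Q_+=\mathrm{cl}\{z\in Q:\ f_y(z)<b+\delta/4,\ g_y(z)<\delta/4\}.
\]
The step is productive for the levels above $b$, and it shrinks the localization set for the levels below $b$.

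\begin{lemma}
\label{Lm:Step}
The operation $\Step(l,r,a)$ makes at most one oracle call and stores only valid records. If $u=U(l)$ and $w=W(r)$ before it, then after it, for all $t\in[l,r]$,
\[
t\ge b\ \Longrightarrow\ U(t)\ge u+1/a,\qquad\qquad
t\le b\ \Longrightarrow\ W(t)\ge w+a .
\]
\end{lemma}
\begin{proof}
Only the validity of the records needs a proof. Let $b$ be finite, $t=\max\{l,b\}$ and $H=\delta(1-\frac u{2N})\ge\delta/2$. Then $h_{t,y}(x)\le H$ and $h_{t,y}(z_+)\le\delta/4$. Also $x_+-y=\tau(z_+-v)$, and $\frac12\|z_+-v\|^2\le a\Theta_0^2/N$ by \eqref{eq:growth}. By \eqref{eq:model}, convexity of $h_{t,y}$ and \eqref{eq:N},
\[
h_t(x_+)\le(1-\tau)H+\frac{\tau\delta}4+\frac{L\tau^2a\Theta_0^2}N
\le H-\frac{\delta}{aN}+\frac{16L\Theta_0^2}{aN^3}\le H-\frac\delta{2aN}.
\]
So the primal record is valid.

Next, a point $z\in X$ with $\hat h_{\min\{r,b\}}(z)<\delta/4$ belongs to $Q$ and satisfies both strict inequalities in the definition of $Q_+$. By \eqref{eq:b}, every point of $Q$ satisfying these inequalities has $d(z)>d(v)+a\Theta_0^2/N\ge(w+a)\Theta_0^2/N$. By continuity of $d$, the dual record is valid.
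\end{proof}

In particular, $\Step(t,t,a)$ increases $U(t)$ by at least $1/a$ or $W(t)$ by at least $a$. To \emph{settle} a level $t$ means to repeat $\Step(t,t,1)$ until $U(t)=\infty$ or $W(t)=\infty$. This takes at most $2N+1$ calls.

\section{Upper Complexity Bounds}
\label{S:Upper}

Bisection settles every level that it tries, and pays of order $N$ calls for each. We instead take most decisions after very short tests, and check them later by tests of geometrically growing length. A test either ends quickly or increases both $U$ and $W$ at the tested level. In the second case its cost is not lost, whichever side we choose.

\subsection{Search for the Level}

The \emph{potential} of an interval $I=[l,r]$, $\bar t\le l<r$, is
\[
\Phi(I)=U(l)+W(r)+\beta(I).
\]
The term $\beta(I)$, a number $\eta\ge1$ and an operation of \emph{splitting} depend on the mode of the search.

\emph{Free mode.} Here $\beta=0$ and $\eta=1$. To split $I$, perform $\Step(l,r,1)$ and cut $I$ at $b$ if $l<b<r$.

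\emph{Grid mode with parameter $J\ge2$.} Here all endpoints belong to the grid
\[
t_j=\bar t+2^{j-2}\delta,\qquad j=0,\dots,J,
\]
and $\eta=N/\log_{3/2}J$, which we assume to be at least $1$. If $I$ consists of $n\ge2$ cells of the grid, then $\beta(I)=\eta\log_{3/2}(J/n)$, and to split $I$ means to cut it into parts of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil\le 2n/3$ cells. If $I$ is a single cell, then $\beta(I)=\infty$ and splitting does nothing.

In both modes $\beta$ takes values in $[0,N]\cup\{\infty\}$, and no term of $\Phi$ decreases with time or on passing to a subinterval. Splitting makes at most one call and gives at most two parts. The potential of each part is at least the old potential of $I$ plus $\eta$; in the free mode this follows from Lemma~\ref{Lm:Step}.

Algorithm~\ref{Alg:Search} depends on a parameter $F$. It returns a subinterval and a number $p$, which is a lower bound for the gain in potential. Marks are local to one call of $\Search$, and a mark is never changed.

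\begin{algorithm}[ht]
\caption{$\Search(I,k)$}
\label{Alg:Search}
\begin{algorithmic}[1]
\REQUIRE interval $I=[l,r]$; integer $k\ge0$.
\STATE Set $s=2^k\eta$, $U_0=U(l)$, $W_0=W(r)$.
\IF{$k=0$}
\STATE Split $I$ and set $p'=s$.
\ELSE
\STATE $(I_1,p')=\Search(I,k-1)$.
\STATE If $p'<s$, compute $(I_2,p_2)=\Search(I_1,k-1)$ and add $p_2$ to $p'$.
\STATE Partition $I$ by the endpoints of $I_1$ and, if it was computed, of $I_2$.
\ENDIF
\STATE Mark $l$ as \emph{low} and $r$ as \emph{high}. Set $n=0$.
\LOOP
\STATE Mark each unmarked partition point $t$ as low if $W(t)\ge W_0+6s$, and otherwise as high if $U(t)\ge U_0+6s$.
\STATE If some part $I'$ has a low left end and a high right end, leave the loop.
\STATE At each unmarked partition point $t$, perform $\Step(t,t,a)$ for $a=1/F,\ 1,\ F$ (a ``round'').
\STATE Set $n=n+1$.
\ENDLOOP
\ENSURE $I'$ and $p=p'+p''$, where $p''=\frac1F\max\{0,\ n-1-12s/F\}$.
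\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{Lm:Search}
Let $12\le F\le N/4$, and let $\Phi_0$ be the potential of $I$ when $\Search(I,k)$ starts. Then it stops, and its output $I'=[l',r']$, $p$ has the following properties.
\begin{enumerate}
\item[(a)] $s\le p\le4s$ and $\Phi(I')\ge\Phi_0+p$.
\item[(b)] If $l'>l$, then $W(l')\ge W_0+6s$. If $r'<r$, then $U(r')\ge U_0+6s$.
\item[(c)] The number of oracle calls is at most $c_kp$, where $c_k=12F+\sum_{j=0}^k(12\cdot2^{-j}+144/F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $k$ and put $c_{-1}=12F$. We first show that, before the loop,
\begin{equation}
\label{eq:before}
s\le p'\le3s,\quad\text{every part has potential}\ \ge\Phi_0+p',\quad\text{at most $c_{k-1}p'$ calls were made.}
\end{equation}
For $k=0$ this is the property of splitting. For $k\ge1$, each recursive call returns a number in $[s/2,2s]$, so $s\le p'\le3s$. The bound on the calls follows from (c). The interval returned last has potential at least $\Phi_0+p'$ by (a). Every other part was cut off by one of the recursive calls. By (b) for that call, its potential is at least $\Phi_0+3s\ge\Phi_0+p'$. This proves \eqref{eq:before}.

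Consider an unmarked point $t$. Its three steps in a round increase $U(t)+W(t)$ by at least $1$, because of the step with $a=1$. Call the round \emph{fast} for $t$ if they increase this sum by at least $F$. If the round is not fast, then the step with $a=F$ has increased $U(t)$ by at least $1/F$, and the step with $a=1/F$ has increased $W(t)$ by at least $1/F$.

Each time line 11 leaves $t$ unmarked, we have
\[
U_0+W_0\le U(t)+W(t)<U_0+W_0+12s .
\]
Hence all points would eventually be marked. Since $l$ is low and $r$ is high, the loop stops. Property (b) follows from the definition of the marks.

If $n=0$, then $p''=0$ and (a) follows from \eqref{eq:before}. If $n\ge1$, then some endpoint $t$ of $I'$ was still unmarked after $n-1$ rounds, since otherwise the loop would have stopped earlier. Thus $n-1<12s$, and fewer than $12s/F$ of these rounds were fast for $t$. So both $U(t)$ and $W(t)$ have grown by at least $p''$ in the loop. One of them is a term of $\Phi(I')$. Also $p''\le12s/F\le s$. Together with \eqref{eq:before}, this gives (a).

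There are at most four interior partition points, so a round makes at most $12$ calls. Since $p\ge s\ge2^k$, the loop makes at most
\[
12n\le12Fp''+12+144s/F\le c_{k-1}p''+(12\cdot2^{-k}+144/F)\,p
\]
calls. Adding $c_{k-1}p'$, we obtain (c).
\end{proof}

\begin{lemma}
\label{Lm:Stage}
Let $I=[l,r]$ satisfy $W(l)=U(r)=\infty$. Put $k=\lceil\log_2(4N/\eta)\rceil$ and $F=12\sqrt{k+1}$. Then $\Search(I,k)$ makes $O(N\sqrt{k+1})$ calls, after which a $\frac34\delta$-pair is available.
\end{lemma}
\begin{proof}
Since $N\ge200$, we have $F\le12\sqrt{\log_2(16N)}\le N/4$, so Lemma~\ref{Lm:Search} applies. Here $4N\le s<8N$ and $c_k\le13F+24$, which gives the bound on the calls.

By (b) and the assumption on $I$, the output satisfies $W(l')=U(r')=\infty$. By (a), $\Phi(I')\ge4N$, so one of the three terms of $\Phi(I')$ is infinite. If $U(l')=\infty$, we apply Lemma~\ref{Lm:Finish} to the levels $l',l'$. If $W(r')=\infty$, we apply it to $r',r'$. If $\beta(I')=\infty$, then $I'$ is one cell of the grid, so $r'-\bar t=2(l'-\bar t)$, and we apply it to $l',r'$.
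\end{proof}

\subsection{The Method and the Dual Solution}
\label{S:Main}

Algorithm~\ref{Alg:Main} tries grids of rapidly growing size. It passes to the free mode when a larger grid would be of no use.

\begin{algorithm}[ht]
\caption{Accelerated Switching Method}
\label{Alg:Main}
\begin{algorithmic}[1]
\REQUIRE accuracy $\e>0$; $L$; $\Theta_0$ such that $d\le\Theta_0^2$ on $X$.
\STATE Call the oracle at $x^c$. Let $\bar x$ and $\bar t$ be a solution and the value of $\min\{f_{x^c}(x):x\in X,\ g_{x^c}(x)\le0\}$.
\STATE Set $\delta=L\Theta_0^2$ and $t_{\max}=\max_Xf_{x^c}+L\Theta_0^2$.
\WH\relax
\end{algorithmic}
\vspace{-1.2em}
\begin{algorithmic}[1]
\setcounter{ALC@line}{2}
\WHILE{$\delta>\e$}
\STATE Define $N$ by \eqref{eq:N}, put $t_j=\bar t+2^{j-2}\delta$, initialize the records and settle $t_0$.
\IF{$U(t_0)=\infty$}
\STATE Replace $\bar x$ by a stored point $x$ with $h_{t_0}(x)\le\delta/2$.
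\ELSE
\STATE For $i=0,1,\dots$, as long as $2^{2^i+1}\le N$: put $J=2^{2^{2^i}}$, settle $t_J$, and stop if $U(t_J)=\infty$.
\STATE If such a $J$ was found, take $I=[t_0,t_J]$ in the grid mode with parameter $J$. Otherwise settle $t_{\max}$ and take $I=[t_0,t_{\max}]$ in the free mode.
\STATE Replace $(\bar x,\bar t)$ by the pair given by Lemma~\ref{Lm:Stage}.
\ENDIF
\STATE Set $\delta=\frac34\delta$.
\ENDWHILE
\ENSURE $\bar x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{Th:Upper}
Let problem \eqref{eq:P} be feasible, let $X$ be compact, and let $f,g_1,\dots,g_m$ be convex with $L$-Lipschitz gradients on $X$. Let $0\le d\le\Theta_0^2$ on $X$, and define $K$ and $\Lambda$ by \eqref{eq:KL}. Then Algorithm~\ref{Alg:Main} returns an $\e$-solution, and the number of oracle calls does not exceed \eqref{eq:Upper}.
\end{theorem}
\begin{proof}
By \eqref{eq:growth} and \eqref{eq:model}, line 1 gives an $L\Theta_0^2$-pair, and $t_{\max}\ge f_*$. Consider a stage which starts with a $\delta$-pair.

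If $U(t_0)=\infty$, the new point satisfies $h_{\bar t}(x)\le\delta/2+\delta/4$. Otherwise $W(t_0)=\infty$, so $t_0<f_*\le t_{\max}$. Since $W(t_{\max})=\infty$ is impossible, settling $t_{\max}$ gives $U(t_{\max})=\infty$. In the grid mode, $\log_{3/2}J\le2^{2^i+1}\le N$, so $\eta\ge1$. Thus Lemma~\ref{Lm:Stage} applies in both modes, and the stage ends with a $\frac34\delta$-pair. This proves that the output is an $\e$-solution.

Let $i$ be the index at which line 8 stops. In the grid mode $N/\eta\le2^{2^i+1}$. In the free mode $N/\eta=N<2^{2^i+1}$. In both cases $k\le2^i+3$ in Lemma~\ref{Lm:Stage}, and the stage makes
\[
O\big(N(i+1)+N2^{i/2}\big)=O(N2^{i/2})
\]
calls. If $i\ge1$, then the index $i-1$ passed the test in line 8, so $2^{i-1}\le\log_2N$. Moreover, the corresponding $J$ had $W(t_J)=\infty$. By \eqref{eq:KL} and $\delta>\e$,
\[
\bar t+2^{J-2}\delta<f_*\le f(\bar x)+\Lambda\delta\le\bar t+(1+\Lambda)\delta .
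\]
Hence $2^{i-1}=\log_2\log_2J\le\log_2\log_2(2+\log_2(1+\Lambda))$. Since $N\le200\sqrt K$, we conclude that
\[
2^i=O\big(\ln(e+\min\{K,\ \ln\ln(e+\Lambda)\})\big).
\]
Finally, the values of $N$ at successive stages form a geometric progression with sum $O(\sqrt K)$.
\end{proof}

Like the method of \cite{source}, Algorithm~\ref{Alg:Main} is primal-dual. Let $\varphi(\lambda)=\min_{x\in X}\{f(x)+\sum_i\lambda_ig_i(x)\}$.

\begin{corollary}
\label{Cor:Dual}
Under the assumptions of Theorem~\ref{Th:Upper}, one can find, with no further oracle calls, $\bar\lambda\in\R^m_+$ such that $f(\bar x)-\varphi(\bar\lambda)\le2\e$.
\end{corollary}
\begin{proof}
The function $\hat\varphi(\lambda)=\min_X\{\hat f+\sum_i\lambda_i\hat g_i\}$ is known to the method, and $\hat\varphi\le\varphi$ on $\R^m_+$. Since $X$ is compact, the minimax theorem gives $\sup_{\lambda\ge0}\hat\varphi(\lambda)=\hat f_*\ge\bar t$. Choose $\bar\lambda$ with $\hat\varphi(\bar\lambda)\ge\bar t-\e$ and use $f(\bar x)\le\bar t+\e$.
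\end{proof}

The constant $L$ need not be known either. Run the method with the trial values $L_j=4^j\e/\Theta_0^2$, $j=1,2,\dots$. Spend one call to check $h_{\bar t}(\bar x)\le\delta$ for each new pair. Abandon the run if this check fails, or if it finds $W(t)=\infty$ for some $t\ge t_{\max}$. The validity of dual records does not depend on $L$, so a completed run returns an $\e$-solution. Our count of the calls uses only the stored values $u,w$, the validity of dual records and the checked inequality. So the $j$-th run obeys \eqref{eq:Upper} with $K=4^j$. A run with $L_j\ge L$ is never abandoned, and the total is again of order \eqref{eq:Upper}.

\section{Lower Complexity Bounds}
\label{S:Lower}

In the hard problems the variable is a pair $(x,z)$, the objective depends only on $z$, and the constraint is a smoothed maximum of affine pieces. A piece can be made negative in two ways. One can increase $z$, which costs objective value, or move $x$ in a direction specific to the piece, which costs norm. Pieces with a small slope in $x$ keep the observed values of the constraint high, but need a long move. Steep pieces need a short move, but let the observed values fall quickly.

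The resisting oracle uses many slopes. At the end it places the optimal value so that most of the norm required by the flat pieces is saved by $z$, while low values have been observed only at points with a poor objective value.

\subsection{The Resisting Strategy}

We first describe the bookkeeping of the oracle. Fix integers $D\ge3$ and $q\ge1$, and put
\[
T=D2^Dq,\qquad B=2D2^D,\qquad S=D^{B+1},\qquad q_k=2^kq,\qquad H_k=(k+1)q_k .
\]
The state consists of the following objects.
\begin{itemize}
\item Counters $\sigma,n_1,\dots,n_D$, initially zero. We put $n_0\equiv0$.
\item Piles $1,\dots,D$ of weighted items, initially empty. The total weight of pile $k$ is $\mu_k$.
\item Intervals $R_k=[l_k,r_k]$, $k=0,\dots,D-1$. Initially $R_k=[kD^B,(k+1)D^B]$.
\end{itemize}
The \emph{depth} of type $k=0,\dots,D$ is
\[
u_k=\sigma+2\sum_{j=0}^{k-1}H_j+(k+1)n_k .
\]
The state changes in rounds, as described in Algorithm~\ref{Alg:Res}. Retreats and renewals are called \emph{events}.

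\begin{algorithm}[ht]
\caption{One Round of the Resisting Strategy}
\label{Alg:Res}
\begin{algorithmic}[1]
\REQUIRE one type, or two different types, from $\{0,\dots,D\}$.
\FOR{each given type $k$}
\STATE Put an item of weight $1/(k+1)$ on pile $\min\{k+1,D\}$. If $k<D$, give it the \emph{anchor} $r_k$. Increase $n_k$ by one if $k\ge1$, and $\sigma$ by one if $k=0$ (``move'').
\ENDFOR
\REPEAT
\IF{$\mu_k>q_k$ for some $1\le k<D$}
\STATE Discard the items in piles $1,\dots,k$. Set $n_1=\dots=n_k=0$ and add $3H_k$ to $\sigma$. Cut $R_k$ into $D$ equal parts and let the first $k+1$ of them be the new $R_0,\dots,R_k$ (``retreat'').
\ELSIF{$n_k=q_k$ for some $1\le k<D$}
\STATE Empty pile $k$ onto pile $k+1$ and set $n_k=0$. Cut $R_{k-1}$ into $D$ equal parts and let the first two be the new $R_{k-1},R_k$ (``renewal'').
\ENDIF
\UNTIL{neither condition holds.}
\end{algorithmic}
\end{algorithm}

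\begin{lemma}
\label{Lm:Res}
During any sequence of at most $T/2$ rounds, the following statements hold.
\begin{enumerate}
\item[(a)] There are at most $B$ events. The endpoints of the intervals are integers, and $0\le l_0<r_0\le l_1<\dots<r_{D-1}\le S$.
\item[(b)] $u_0\le12T$, $u_{k+1}\ge u_k+q$ for $k<D$, and $u_D\le(D+15)T$.
\item[(c)] After each round, the items which have not been discarded have total weight at most $3T/D$. Every discarded item has an anchor, which is at most $l_0$.
\item[(d)] A move decreases no depth. An event does not decrease $u_D$, and for each $k<D$ there is $j<D$ with $u_k^{\rm new}\ge u_j^{\rm old}$ and $r_k^{\rm new}\le r_j^{\rm old}$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $T$ moves. A round increases each $n_k$ by at most one, so $n_k\le q_k$ for $k<D$ at all times. We also use the inequality $\sum_{j<k}H_j\le k2^kq\le H_k$.

(a) A renewal cancels at least $q$ increments of a counter, and a retreat discards weight greater than $q$. So each kind of event occurs at most $T/q=B/2$ times. An event keeps the order of the intervals and divides the smallest length by at most $D$. Hence all lengths remain powers of $D$ with non-negative exponents.

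(b) Consider the quantity
\[
\Psi=\frac\sigma6+\sum_{k=1}^Dk\mu_k+\sum_{k=1}^{D-1}n_k .
\]
A move increases it by at most $2$. A retreat adds at most $H_k/2-kq_k\le0$. A renewal adds $\mu_k-q_k\le0$. Therefore $\Psi\le2T$, which gives $u_0=\sigma\le12T$ and $\mu_D\le2T/D$. Next, $u_{k+1}-u_k\ge2H_k-(k+1)q_k\ge q$. Finally, $u_D\le12T+2T+(D+1)T$.

(c) After a round, $\sum_{k<D}\mu_k\le2^Dq=T/D$. With $\mu_D\le2T/D$, this gives the first claim. For the second, we check that the anchors in pile $k<D$ are at most $l_k$, and that the discarded anchors are at most $l_0$. A move preserves this, since $r_{k-1}\le l_k$. A renewal empties pile $k$, transfers anchors which are at most $l_k^{\rm old}$, and changes no left endpoint except $l_k$. A retreat discards anchors which are at most $l_k^{\rm old}=l_0^{\rm new}$, empties piles $1,\dots,k$, and does not change the later intervals.

(d) The claims about moves and about $u_D$ are clear. After a retreat with index $k$, the types $0,\dots,k$ have depths at least $\sigma^{\rm old}+3H_k\ge u_k^{\rm old}$, and their intervals lie in $R_k^{\rm old}$. After a renewal with index $k$, the types $k-1$ and $k$ have depths at least $u_{k-1}^{\rm old}$, and their intervals lie in $R_{k-1}^{\rm old}$. Every other type keeps its interval, and its depth does not decrease.
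\end{proof}

\subsection{Hard Problems With One Smooth Constraint}

We use the Euclidean setup $d=\frac12|\cdot|^2$ on a subset of the unit ball, with $L=1$, $\Theta_0^2=\frac12$ and $\e=1/(2K)$. Other values of $L$ and $\Theta_0$ are obtained by scaling.

\begin{theorem}
\label{Th:Lower}
There are absolute constants $c,C_0>0$ with the following property. Let $K,\bar\Lambda\ge C_0$, and consider either of two cases:
\begin{enumerate}
\item[(A)] $X$ is the part of the unit ball on which some of the coordinates are non-negative, and
\[
M=c\sqrt{K\ln\ln\min\{K,\ln\bar\Lambda\}};
\]
\item[(B)] $X$ is the unit ball, and
\[
M=c\sqrt{K\ln\ln\ln\min\{K,\bar\Lambda\}}.
\]
\end{enumerate}
Then there are such a set $X$, of dimension $O(M)$, and a linear function $f$ with $\max_Xf-\min_Xf\le\bar\Lambda\e$, for which the following holds. For every deterministic method that makes at most $M$ oracle calls, there is a convex function $g$ with $1$-Lipschitz gradient and $\min_Xg\le-\e$ such that the output of the method is not an $\e$-solution of \eqref{eq:P}. Both $\Lambda$ and the optimal multiplier of this problem are at most $\bar\Lambda$.
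\end{theorem}
\begin{proof}
\emph{1. Parameters.} Put $D=\lfloor\frac14\ln\ln\min\{K,\ln\bar\Lambda\}\rfloor$ in case (A), and $D=\lfloor\frac14\ln\ln\ln\min\{K,\bar\Lambda\}\rfloor$ in case (B). Let $q$ be the largest integer for which $T=D2^Dq\le\sqrt{DK/2000}$. If $C_0$ is large, then $D\ge3$, $q\ge1$ and $T\ge\frac12\sqrt{DK/2000}$. So it suffices to defeat every method that makes at most $T/2-1$ calls. We put
\[
\alpha=\frac D{4000\,T^3},\qquad\text{so that}\qquad\alpha T\ge\e .
\]

The variable is $(x,z)$ with $x\in\R^{2T}$. With each state of the resisting strategy we associate linear forms $\psi_0,\dots,\psi_D$ of $z$, where $\psi_D=0$, and a point $z^\circ$.

In case (A), $z\in\R^S$ and $X=\{|x|^2+|z|^2\le1,\ z\ge0\}$. Put $P=B^{2D(B+1)}$ and $\Gamma=P\sqrt S$. After $\nu$ events, for $k<D$,
\[
\psi_k(z)=TB^{2(D\nu+D-k)}\sum_{j>r_k}z_j,\qquad\qquad f=\e\sum_{j=1}^S(2P)^jz_j .
\]
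The point $z^\circ$ has coordinate number $l_0+1$ equal to $\frac12$ and all other coordinates equal to zero.

In case (B), $z\in\R$ and $X=\{|x|^2+z^2\le1\}$. Put $\Gamma=B^{2S+2}$ and, for $k<D$,
\[
\psi_k(z)=TB^{2(S-r_k+1)}z,\qquad f=2\e B^{2S}z,\qquad z^\circ=\tfrac12B^{2(l_0-S)} .
\]

For $D\ge3$ we have $B^2\le e^{3D}$. In case (A), $\ln\Gamma\le B^2$, the range of $f$ is at most $\e(2P)^{S+1}$, and $\ln\ln\big((2P)^{S+1}\big)\le B^2$. In case (B), $\ln\ln\Gamma\le B^2$ and the range of $f$ is at most $\e\Gamma$. By the choice of $D$, for large $C_0$ in both cases the range of $f$ is at most $\bar\Lambda\e$, and $\Gamma\le K^{1/10}$. In particular, $T\ge D\Gamma^2$, and so
\begin{equation}
\label{eq:small}
\alpha(T\Gamma)^2\le\tfrac14 .
\end{equation}

The forms have the following properties.
\begin{enumerate}
\item[(i)] Their coefficients are non-negative, their norms are at most $T\Gamma$, and $\psi_{k-1}(z)\ge B^2\psi_k(z)$ for $z\ge0$.
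\item[(ii)] Let $A_k(z)=\alpha(16T-u_k-\psi_k(z))$. For each $z\ge0$, the value $\max_kA_k(z)$ does not increase under moves and events.
\item[(iii)] If an item of type $k$ has been discarded, then the form $\psi_k$ at the time of its creation is at least $17T$ at the current point $z^\circ$.
\item[(iv)] If $(x,z)\in X$ and $f(z)\le f(z^\circ)+\e$, then $\psi_0(z)\le T$.
\end{enumerate}
Property (i) follows from Lemma~\ref{Lm:Res}(a). Property (ii) follows from Lemma~\ref{Lm:Res}(d). Indeed, $r_k^{\rm new}\le r_j^{\rm old}$ implies $\psi_k^{\rm new}\ge\psi_j^{\rm old}$ for $z\ge0$; in case (A) we use that every exponent after an event is at least every exponent before it. In (iii), the anchor is at most $l_0$ by Lemma~\ref{Lm:Res}(c), so the value is at least $TB^2/2$. For (iv), note that $f(z^\circ)\ge\e$, so $f(z)\le2f(z^\circ)$. This gives $\sum_{j>l_0+1}z_j\le1/(2P)$ in case (A) and $z\le2z^\circ$ in case (B). It remains to use $r_0\ge l_0+1$.

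\emph{2. The oracle.} We maintain a maximum $G$ of affine pieces. In case (A) there are no pieces at first. In case (B) there is one initial piece $\alpha(17T-T\Gamma z)$.

Given a query $(x,z)$, let $k$ be the smallest type with $\psi_k(z)\le T/B$. For $j=k$ and, if $k\ge1$, also for $j=k-1$, we add the piece
\begin{equation}
\label{eq:piece}
(\xi,\zeta)\ \mapsto\ A_j(\zeta)-\sqrt{\alpha(j+1)/2}\ \la v,\xi\ra .
\end{equation}
Here $A_j$ is taken in the current state. The unit vector $v\in\R^{2T}$ is orthogonal to the vectors $v$ of all earlier pieces, and to the $x$-parts of all queries so far, including the present one. We then play a round with these types, identifying the new pieces with the new items. We answer with the value and the gradient at $(x,z)$ of the Moreau envelope
\begin{equation}
\label{eq:moreau}
g(x,z)=\min_{\xi,\zeta}\Big\{G(\xi,\zeta)+\tfrac12|\xi-x|^2+\tfrac12|\zeta-z|^2\Big\}.
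\end{equation}
This function is convex, has $1$-Lipschitz gradient and satisfies $g\le G$. We treat the output of the method as one more query. There are at most $T/2$ rounds and $T$ vectors $v$, so the dimension $2T$ is sufficient.

\emph{3. Consistency.} Let $(x',z')$ be the minimizer in \eqref{eq:moreau} for the current query. We claim that, after the moves of the round and at all later times,
\begin{equation}
\label{eq:dom}
G(x',z')>\max_jA_j(z').
\end{equation}

The vector $(x,z)-(x',z')$ is a convex combination of gradients of pieces. Hence $z'\ge z$, and $\psi_k(z')\le\psi_k(z)+\frac14$ by (i) and \eqref{eq:small}. For a new piece of type $j$ we also get $\la v,x'\ra\le\sqrt{\alpha(j+1)/2}$. If $z'<0$, which can happen only in case (B), then the initial piece exceeds every present or future $A_j$ at $z'$, and \eqref{eq:dom} holds. So let $z'\ge0$.

The move of type $j\in\{k-1,k\}$ lowers $A_j$ by at least $\alpha(j+1)$, while the term subtracted in \eqref{eq:piece} is at most $\alpha(j+1)/2$ at $x'$. So after the moves $G(x',z')>A_j(z')$ for these types. We compare the other types with $k$, using $\psi_k(z')\le T/B+\frac14\le q$. For $j>k$, Lemma~\ref{Lm:Res}(b) gives $u_j\ge u_k+q$, and hence $A_j(z')\le A_k(z')$. For $j\le k-2$, by (i), the minimality of $k$ and $B\ge D+16$,
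\[
\psi_j(z')\ge B^2\psi_{k-1}(z)>BT\ge u_D+q\ge u_k+\psi_k(z'),
\]
and again $A_j(z')\le A_k(z')$. Thus \eqref{eq:dom} holds after the moves. By (ii), it remains true.

The vector $x'$ lies in the span of $x$ and the vectors $v$ used so far. So every later piece takes at $(x',z')$ a value of the form $A_j(z')$, which is smaller than $G(x',z')$. Adding such pieces can only increase $G$ and does not change it at $(x',z')$. It therefore changes neither the minimum nor the minimizer in \eqref{eq:moreau}. Since $\nabla g(x,z)=(x,z)-(x',z')$, all answers agree with the final function $g$.

\emph{4. A strictly feasible point.} In the final state, put
\[
x^\circ=17T\sum\sqrt{2\alpha/(j+1)}\ v,
\]
where the sum is over the pieces \eqref{eq:piece} which have not been discarded, and $j$ and $v$ are the type and the vector of the piece. By Lemma~\ref{Lm:Res}(c),
\[
|x^\circ|^2\le578\,\alpha T^2\cdot\frac{3T}D<\frac12 .
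\]
Since $z^\circ\ge0$ and $|z^\circ|\le\frac12$, we have $(x^\circ,z^\circ)\in X$. Every piece is at most $-\alpha T$ at this point. For the pieces which were not discarded this follows from the choice of $x^\circ$, and for the discarded ones from (iii). For the initial piece in case (B) it follows from $\Gamma z^\circ\ge B^2/2$. Hence $g(x^\circ,z^\circ)\le-\e$ and $f_*\le f(z^\circ)$.

An optimal multiplier satisfies $f_*\le f(z^\circ)-\lambda_*\e$. So $\lambda_*$, like $\Lambda$, is at most the range of $f$ divided by $\e$, which is at most $\bar\Lambda$.

\emph{5. The output.} Let $(x,z)$ be the output, and suppose that $f(z)\le f_*+\e$. Then $\psi_0(z)\le T$ by (iv), and $\psi_0(z')\le T+\frac14$ as above. By \eqref{eq:dom} and Lemma~\ref{Lm:Res}(b),
\[
g(x,z)\ge G(x',z')>A_0(z')\ge\alpha\big(16T-12T-T-\tfrac14\big)>\e .
\]
So the output is not an $\e$-solution.
\end{proof}

Case (A) and Theorem~\ref{Th:Upper} show that, for large $K$ and $\bar\Lambda$ with $\bar\Lambda\le e^K$, the deterministic dimension-free complexity of Euclidean problems with $\Lambda\le\bar\Lambda$ has the order $\sqrt{K\ln\ln\ln\bar\Lambda}$. For the standard class on a ball, the answer depends on $K$ alone.

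\begin{corollary}
\label{Cor:Ball}
Consider feasible problems \eqref{eq:P} on a Euclidean ball of radius $R$ and of arbitrary dimension, where $f,g_1,\dots,g_m$ are convex with $L$-Lipschitz gradients and $|\nabla f|\le LR$ on the ball. For large $K=LR^2/(2\e)$, the least number of oracle calls with which a deterministic method can guarantee an $\e$-solution is
\[
\Theta\big(\sqrt{K\ln\ln\ln K}\big).
\]
The order is the same if $f$ is linear, $m=1$ and Slater's condition holds.
\end{corollary}
\begin{proof}
Here $\Lambda\le2LR^2/\e=4K$, so Theorem~\ref{Th:Upper} gives the upper bound. For the lower bound, scale to $L=R=1$ and use Theorem~\ref{Th:Lower}(B) with $\bar\Lambda=K$. The objective there satisfies $2|\nabla f|\le K\e=\frac12$.
\end{proof}

\section{Discussion}
\label{S:Disc}

We end with some comments on the scope of the results.

The upper bound uses only that $f_y$ and $g_{i,y}$ are continuous convex minorants with error at most $\frac L2\|x-y\|^2$. It therefore also holds when $f$ is a maximum of smooth functions whose gradients are all returned by the oracle, or when known continuous convex terms are added to the objective and the constraints. Different smoothness constants $L_i$ and tolerances $\e_i$ are handled by rescaling, which gives $K=\Theta_0^2\max_iL_i/\e_i$.

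All our statements concern the number of oracle calls. The auxiliary problems are convex and involve only $X$, $d$ and affine functions, but the number of these functions grows during a stage. We have not tried to reduce the arithmetic cost or the absolute constants. The extra factor in the lower bound grows extremely slowly; its role is to show that no further improvement in order is possible in the stated range.

Three questions remain open. First, when $\Lambda$ is not restricted at all, our results place the worst-case complexity between $\sqrt{K\ln\ln K}$ and $\sqrt{K\ln K}$, and we have not determined its order. Second, the resisting strategy reacts to the queries, so Theorem~\ref{Th:Lower} says nothing about randomized methods. We do not know whether they can attain $O(\sqrt K)$. Third, we have not treated H\"older-continuous gradients. These classes lie between the non-smooth case of \cite{source}, where constraints cost nothing, and the smooth case considered here.

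\begin{thebibliography}{99}

\bibitem{aravkin}
A.~Y. Aravkin, J.~V. Burke, D.~Drusvyatskiy, M.~P. Friedlander, and S.~Roy.
Level-set methods for convex optimization.
\emph{Math. Program.}, 174, 2019.

\bibitem{source}
A.~Bayandina, P.~Dvurechensky, A.~Gasnikov, F.~Stonyakin, and A.~Titov.
Mirror descent and convex optimization problems with non-smooth inequality constraints.
In \emph{Large-Scale and Distributed Optimization}. Springer, 2018.

\bibitem{bentleyyao}
J.~L. Bentley and A.~C.-C. Yao.
An almost optimal algorithm for unbounded searching.
\emph{Inform. Process. Lett.}, 5, 1976.

\bibitem{carmonhinder}
Y.~Carmon and O.~Hinder.
Making SGD parameter-free.
In \emph{Conference on Learning Theory}, 2022.

\bibitem{dll}
Q.~Deng, G.~Lan, and Z.~Lin.
Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization.
arXiv preprint, 2024.

\bibitem{guzman}
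C.~Guzm\'an and A.~Nemirovski.
On lower complexity bounds for large-scale smooth convex optimization.
\emph{J. Complexity}, 31, 2015.

\bibitem{lan}
G.~Lan.
Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization.
\emph{Math. Program.}, 149, 2015.

\bibitem{lnn}
C.~Lemar\'echal, A.~Nemirovskii, and Yu.~Nesterov.
New variants of bundle methods.
\emph{Math. Program.}, 69, 1995.

\bibitem{lns}
Q.~Lin, S.~Nadarajah, and N.~Soheili.
A level-set method for convex optimization with a feasible solution path.
\emph{SIAM J. Optim.}, 28, 2018.

\bibitem{linzhang}
Z.~Lin and Z.~Zhang.
Accelerated prox-level methods for unknown piecewise-smooth optimization II: Function-constrained optimization.
arXiv:2609.03251, 2026.

\bibitem{ny}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{nesterov83}
Yu.~Nesterov.
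A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Math. Dokl.}, 27, 1983.

\bibitem{nesterov04}
Yu.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem{polyak}
B.~T. Polyak.
A general method of solving extremum problems.
\emph{Soviet Math. Dokl.}, 8, 1967.

\bibitem{rivest}
R.~L. Rivest, A.~R. Meyer, D.~J. Kleitman, K.~Winklmann, and J.~Spencer.
Coping with errors in binary search procedures.
\emph{J. Comput. System Sci.}, 20, 1980.

\bibitem{zhanglan}
Z.~Zhang and G.~Lan.
Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization.
arXiv preprint, 2022.

\end{thebibliography}

\end{document}
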